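# The Worst-Case Order of the Regularized Newton Method without Line Search under a Local Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regularized Newton method of Ueda and Yamashita shifts the Hessian by $c\max(0,-\lambda_{\min}(\nabla^2f(x_k)))+\nu_k\|\nabla f(x_k)\|^\delta$ and controls $\nu_k$ by a ratio test. For $0<\delta<1$ it is known to converge locally with order $1+\delta$, provided that the Hessian is Lipschitz continuous and a local error bound holds. We determine how far this result extends when the thresholds of the ratio test are less than one. (a) For $0<\delta<3/2$, the best order that can be guaranteed is $\min(1+\delta,4-2\delta)$. (b) For $3/2\le\delta<2$, the method converges linearly, and for every $\delta\ge3/2$ superlinear convergence can fail. (c) These limits hold already for polynomials of degree at most five, and for the R-order as well as the Q-order. The lower bounds assume that $\nu_k$ follows a prescribed schedule while iterations are very successful, and they use specially chosen starting points. They also apply to Newton's method itself. In particular, every Perron number $p\in(1,2)$ is the exact order of a Newton sequence, with positive definite Hessians, on a quintic polynomial that satisfies the error bound. The number of variables depends on $p$.

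**Keywords** Regularized Newton methods, Local error bound, Nonisolated minimizers, Order of convergence, Lower bounds

**Mathematics Subject Classification** 90C30, 65K05, 49M15

## 1 Introduction

We study the local behavior of Newton-type methods for the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x) \tag{1.1}$$

near a local minimizer that need not be isolated. The Hessian may be singular at such a point. Its nonsingularity is usually replaced by the local error bound condition, which bounds the distance to the solution set by a multiple of $\|\nabla f(x)\|$. A regularized Newton method takes the step $-(\nabla^2f(x_k)+\mu_kI)^{-1}\nabla f(x_k)$. A large $\mu_k$ damps the progress toward the solution set, while a small $\mu_k$ permits long steps along that set. We ask what the second effect costs.

For convex $f$, Li, Fukushima, Qi and Yamashita [7] obtained quadratic convergence under the error bound with $\mu_k$ proportional to $\|\nabla f(x_k)\|$. Ueda and Yamashita treated nonconvex $f$, first with a line search [12] and then without one [13]. Their parameter is

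$$\mu_k=c\max\bigl(0,-\lambda_{\min}(\nabla^2f(x_k))\bigr)+\nu_k\|\nabla f(x_k)\|^\delta ,\qquad c>1 .$$

They proved the order $1+\delta$ for $0<\delta<1$. They also noted that this order improves with $\delta$, but that their proof stops short of $\delta=1$ [13, Remark 4.2]. Their experiments include $\delta=1$ and $\delta=2$.

Later work has mainly supplied further positive results. The exponent $1/2$ gives a fast global rate for convex functions [2, 9]. Zhou et al. [17] combine the optimal global complexity for nonconvex functions with quadratic convergence at nondegenerate minimizers. Under error bounds, fast local convergence is known for cubic regularization [11, 16] and for regularized methods for composite problems [6, 14]. There is a parallel theory for the Levenberg–Marquardt method [3, 4, 15]. The closest negative result that we know of is due to Rebjock and Boumal [11], who show by an example that the local convergence of the unregularized Newton method can fail at nonisolated minimizers.

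A bad step does not by itself give a slowly converging sequence, because the method may recover at the next step. For smooth functions, the eigenvalue term in $\mu_k$ helps it to do so. A long step along a curved solution set tends to produce curvature of $f$, and curvature of either sign then shortens the steps. We prove that, for $C^4$ functions whose Hessian at the solution has rank one, the order is in fact better than the general estimate when $1<\delta<5/3$.

Our main result is that this gain disappears in general. Suppose that the Hessian is Lipschitz continuous, that the error bound holds, and that the thresholds of the ratio test are less than one. Then the worst-case local behavior of the method of [13] is as follows.

| Exponent | Worst-case local behavior |
|---|---|
| $0<\delta\le1$ | order $1+\delta$ |
| $1\le\delta<3/2$ | order $4-2\delta$ |
| $3/2\le\delta<2$ | linear convergence |
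| $\delta\ge2$ | convergence may be only linear, and the iterates may leave a fixed neighborhood of the minimizer however close to it they start |

The convergence estimates in this table follow the pattern of [3, 7, 13, 15]. The main contribution is the lower bounds for $\delta>1$. We construct polynomials of degree five and starting points for which *every* step is slow, every Hessian is positive definite, and every ratio of actual to predicted reduction is close to one. Neither the eigenvalue term nor the ratio test then intervenes. The lower bounds assume that $\nu_k$ follows a prescribed schedule during such iterations, as it does in the experiments of [13]. The same polynomials give lower bounds for Newton's method and for the trust-region Newton method.

Section 2 states the algorithm and the assumptions, and Section 3 proves the convergence estimates. Section 4 prepares two tools, which are used in Section 5 to prove the lower bounds. Section 6 contains concluding remarks.

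We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, and $B(x,R)$ for the closed ball with center $x$ and radius $R$. The relation $M\succ0$ ($M\succeq0$) means that $M$ is positive definite (semidefinite). We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$. For iterates $x_k$, we put $g_k:=\nabla f(x_k)$ and $H_k:=\nabla^2f(x_k)$. A positive sequence $a_k\to0$ has *Q-order at least $p$* if $a_{k+1}=O(a_k^p)$. Its *R-order* is $\liminf_k(\log(1/a_k))^{1/k}$. A Q-order of at least $p>1$ implies an R-order of at least $p$.

## 2 Algorithm and assumptions

Consider a point $x$ with gradient $g\neq0$ and Hessian $H$. For $\nu>0$, put

$$\Lambda:=\max(0,-\lambda_{\min}(H)),\qquad \mu:=c\Lambda+\nu\|g\|^\delta,\qquad d:=-(H+\mu I)^{-1}g. \tag{2.1}$$

The step $d$ minimizes the model $f(x)+g^Td+\frac12d^T(H+\mu I)d$, and it reduces the model by $-\frac12g^Td$. The ratio of actual to predicted reduction is therefore

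$$\rho:=\frac{f(x)-f(x+d)}{-\frac12g^Td}. \tag{2.2}$$

**The Adaptive Regularized Newton Method (ARNM) of [13]**

**Step 0:** Fix $\nu_0\ge\nu_{\min}>0$, $\delta>0$, $c>1$, $1<\gamma_1\le\gamma_2$, $0<\eta_1\le\eta_2\le1$ and $x_0$. Let $k:=0$.

**Step 1:** Stop if $g_k=0$. Otherwise let $\nu:=\nu_k$.

**Step 2:** Evaluate (2.1) and (2.2) at $x_k$. If $\rho<\eta_1$, replace $\nu$ by a number in $[\gamma_1\nu,\gamma_2\nu]$ and repeat this step.

**Step 3:** Let $x_{k+1}:=x_k+d$. Take $\nu_{k+1}\in[\nu_{\min},\nu]$ if $\rho\ge\eta_2$, and $\nu_{k+1}\in[\nu,\gamma_1\nu]$ otherwise. Increase $k$ by one and return to Step 1.

We call an iteration *very successful* if its first trial satisfies $\rho\ge\eta_2$. Let $X^*$ be the closure of the set of local minimizers of the $C^2$ function $f$. On $X^*$, the gradient vanishes and the Hessian is positive semidefinite. The assumption on $f$ is that of [13, Section 4].

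**Assumption 1.** *The point $x^*$ is a local minimizer of $f$. In a neighborhood of $x^*$, the Hessian is Lipschitz continuous and $\mathrm{dist}(x,X^*)=O(\|\nabla f(x)\|)$.*

We make two assumptions on the algorithm. The second is needed only for the lower bounds.

**Assumption 2.** $\eta_2<1$.

**Assumption 3.** *After a very successful iteration, $\nu_{k+1}$ is determined by $k$ and $\nu_k$.*

The implementation in [13, Section 6] satisfies both. It uses $\eta_2=0.8$, and after a very successful iteration it multiplies $\nu_k$ by a fixed factor, subject to the floor $\nu_{\min}$.

## 3 Local convergence

In this section, $x$ is close to $x^*$ and $\bar x$ is a point of $X^*$ nearest to $x$. We write

$$e:=x-\bar x,\qquad r:=\|e\|,\qquad \bar H:=\nabla^2f(\bar x),\qquad f^*:=f(x^*),\qquad r_+:=\mathrm{dist}(x+d,X^*).$$

Asymptotic notation refers to $x\to x^*$ and is uniform in $\nu$ over the stated range.

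We begin with known consequences of the error bound; compare [1, 11, 12].

**Lemma 3.1.** *Suppose that Assumption 1 holds. Near $x^*$, the set $X^*$ is a $C^1$ manifold of dimension $n-\operatorname{rank}\nabla^2f(x^*)$ on which $f=f^*$. Moreover,*

$$\|g\|\asymp r,\qquad \Lambda=O(r),\qquad f(x)-f^*=\tfrac12g^Te+O(r^3)\asymp r^2 .$$

**Proof.** Let $P$ be the orthogonal projection onto the range of $H^*:=\nabla^2f(x^*)$. By the implicit function theorem, the set $\{x\mid P\nabla f(x)=0\}$ is locally a connected $C^1$ graph over $\ker H^*$, and it contains $X^*$. At a point of this set, $g=(I-P)(g-H^*e)=o(r)$, so the error bound forces $r=0$. Thus the two sets agree near $x^*$, and $f$ is constant on them.

Next, $g=\bar He+O(r^2)$ and $H=\bar H+O(r)$ with $\bar H\succeq0$. Together with the error bound, this gives $\|g\|\asymp\|\bar He\|\asymp r$ and $\Lambda=O(r)$. The last claim follows from $f(x)-f^*=\frac12e^T\bar He+O(r^3)$ and $\|\bar He\|^2\le\|\bar H\|\,e^T\bar He$. □

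The next lemma estimates one trial step.

**Lemma 3.2.** *Suppose that Assumption 1 holds and $0<\delta<2$. Let*

$$p(\delta):=\min(1+\delta,\,4-2\delta).$$

*Then $\|d\|=O(r+r^{2-\delta})$ for $\nu\ge\nu_{\min}$. For $\nu\in[\nu_{\min},\nu_0]$, we also have*

$$r_+=O(r^{p(\delta)}),\qquad \rho=1+o(1)+O(r_+^2/r^2).$$

**Proof.** Since $g=He+O(r^2)$ and $\Lambda=O(r)$,

$$(H+\mu I)(d+e)=\nu\|g\|^\delta e+O(r^2).$$

The eigenvalues of $H+\mu I$ are at least $\nu\|g\|^\delta$. Hence $\|d+e\|\le r+O(r^{2-\delta})$, which proves the first claim.

Now let $\nu\le\nu_0$. Then $\mu=O(r+r^\delta)$, and so $\mu\|d\|=O(r^{\min(1+\delta,3-\delta)})=o(r)$. The estimate of $r_+$ follows from the error bound and

$$\nabla f(x+d)=-\mu d+O(\|d\|^2).$$

Finally,

$$-g^Td=-e^THd+O(r^2\|d\|)=g^Te+\mu e^Td+o(r^2)=2(f(x)-f^*)+o(r^2).$$

Since $f(x+d)-f^*=O(r_+^2)$, Lemma 3.1 gives the estimate of $\rho$. □

We can now show that the iterates stay near $x^*$ whenever $\delta<2$.

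**Theorem 3.1.** *Suppose that Assumption 1 holds and $0<\delta<2$. Let $V$ be a neighborhood of $x^*$. If $x_0$ is sufficiently close to $x^*$, then the iterates of ARNM stay in $V$. Unless the method stops, they converge to a point of $X^*$, the values $f(x_k)-f^*$ converge to zero Q-linearly, and $\mathrm{dist}(x_k,X^*)$ converges to zero R-linearly.*

**Proof.** We may take $V$ to be a small ball, so that the preceding lemmas apply at its points and at all trial points generated from them. Suppose that $x_0,\dots,x_k\in V$. The constants below do not depend on $k$ or $x_0$.

The value $f(x+d)$ exceeds the model value by at most $O(\|d\|^3)-\frac\mu2\|d\|^2$. Thus $\nu\|g\|^\delta\ge1$ implies $\rho\ge1$. It follows that iteration $i$ can increase $\nu$ only from a value below $\|g_i\|^{-\delta}$. Every value of $\nu$ used at iteration $k$ is therefore at most

$$\max\Bigl(\nu_0,\ \gamma_2\max_{i\le k}\|g_i\|^{-\delta}\Bigr).$$

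The values $f(x_i)$ decrease, so Lemma 3.1 gives $\|g_k\|=O(\|g_i\|)$ for $i\le k$. Hence the accepted $\mu$ is bounded by a constant, and

$$f(x_k)-f(x_{k+1})\ge\frac{\eta_1\|g_k\|^2}{2(\|H_k\|+\mu)}\ge c_1(f(x_k)-f^*)$$

for a constant $c_1\in(0,1)$. The same holds at all earlier iterations. Thus, for $i\le k$,

$$\mathrm{dist}(x_i,X^*)=O\bigl((1-c_1)^{i/2}\|x_0-x^*\|\bigr).$$

By Lemma 3.2, $\sum_{i\le k}\|x_{i+1}-x_i\|=O(\|x_0-x^*\|^{\min(1,2-\delta)})$. Therefore $x_{k+1}\in V$ if $x_0$ is close enough to $x^*$. Induction on $k$ proves all the claims. □

**Theorem 3.2.** *Suppose that Assumptions 1 and 2 hold and $0<\delta<3/2$. If $x_0$ is sufficiently close to $x^*$, then all iterations of ARNM are very successful, and*

$$\mathrm{dist}(x_{k+1},X^*)=O\bigl(\mathrm{dist}(x_k,X^*)^{p(\delta)}\bigr).$$

**Proof.** Since $p(\delta)>1$, Lemma 3.2 gives a neighborhood $V$ of $x^*$ in which $\rho\ge\eta_2$ for all $\nu\in[\nu_{\min},\nu_0]$. The iterates stay in $V$ by Theorem 3.1. By induction, all iterations are very successful and $\nu_k\le\nu_0$. Lemma 3.2 then gives the rate. □

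In the following case, smoothness and the eigenvalue term improve the order.

**Theorem 3.3.** *Suppose that Assumptions 1 and 2 hold, that $f$ is $C^4$, and that $\nabla^2f(x^*)$ has rank one. For $1\le\delta<5/3$, the conclusion of Theorem 3.2 holds with $\min(3-\delta,6-3\delta)$ in place of $p(\delta)$.*

**Proof.** It suffices to prove $r_+=O(r\|d\|+\|d\|^3)$ for $\nu\in[\nu_{\min},\nu_0]$. We can then use $\|d\|=O(r^{2-\delta})$ and repeat the preceding proof. Note that $\mu=O(r)$.

The set $X^*$ is a hypersurface with unit normal $\hat e:=e/r$ at $\bar x$. Its tangent space lies in $\ker\bar H$, so $\bar H$ is a multiple of $\hat e\hat e^T$, with a factor bounded away from zero. Write $d=t+s$ with $t\perp\hat e$ and $s$ parallel to $\hat e$. From $\bar Hs=-g-\mu d+O(r\|d\|)$, we get $s=O(r)$. Since $\bar Ht=0$,

$$t^T(H+\mu I)t=-t^Tg-t^THs=O(r^2\|t\|).$$

The inequality $\mu\ge c\Lambda$ implies $|t^THt|\le\max(1,\frac1{c-1})\,t^T(H+\mu I)t$. On the other hand,

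$$t^THt=rD^3f(\bar x)[\hat e,t,t]+O(r^2\|t\|^2).$$

Hence $D^3f(\bar x)[\hat e,t,t]=O(r\|t\|)$, and

$$\hat e^T\nabla f(x+d)=-\mu\hat e^Td+\tfrac12D^3f(\bar x)[\hat e,d,d]+O(r\|d\|^2+\|d\|^3)=O(r\|d\|+\|d\|^3).$$

All Hessians near $x^*$ equal $\bar H+o(1)$, so the component of $\nabla f(x+d)$ orthogonal to $\hat e$ is $o(r_+)$. The error bound completes the proof. □

**Remark 3.1.** If the Hessian at $x^*$ is zero, then $f$ is locally constant by Lemma 3.1. If it is nonsingular and $\delta\ge1$, the convergence is quadratic. Hence, for $1<\delta<3/2$, no $C^4$ function of two variables can show that Theorem 3.2 is sharp.

## 4 A family of quintic polynomials

Let $x=(u,v)\in\mathbb R^m\times\mathbb R^l$. Let $q:\mathbb R^m\to\mathbb R^l$ be a homogeneous quadratic map. Let $\beta(u,z)=\frac12z^TD(u)z$, where the symmetric matrix $D(u)$ is linear in $u$. We consider

$$f(u,v):=\tfrac12\|z\|^2+\beta(u,z),\qquad z:=v+q(u). \tag{4.1}$$

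This is a polynomial of degree at most five. Near the origin we use the coordinates $(u,w)$, where

$$w:=\nabla_vf=(I+D(u))z .$$

Since $\nabla_uf=q'(u)^Tw+O(\|z\|^2)$, we have

$$f=\tfrac12\bigl(1+O(\|u\|)\bigr)\|w\|^2,\qquad \|\nabla f\|=\bigl(1+O(\|u\|+\|w\|)\bigr)\|w\|. \tag{4.2}$$

Thus $X^*=\{z=0\}$ near the origin, and $\mathrm{dist}(x,X^*)\le\|z\|\le2\|\nabla f(x)\|$ there. Assumption 1 therefore holds with $x^*=0$.

The first lemma describes a step of length $O(\tau)$ from a point at distance about $r$ from $X^*$.

**Lemma 4.1.** *Let $K\ge1$ bound $m$, $l$ and the absolute values of the coefficients of $q$ and $\beta$. Let $0<r\le\tau$, and suppose that*

$$\|u\|\le K\tau,\qquad \frac rK\le\|w\|\le Kr,\qquad 0\le\mu\le\frac{Kr^2}{\tau},\qquad w^Tq(t)\ge\frac{r^2}{K\tau}\|t\|^2\quad\forall t\in\mathbb R^m .$$

*Let $\bar t$ be the minimizer of*

$$w^Tq(t)+\tfrac\mu2\|t\|^2-\beta(t,w). \tag{4.3}$$

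*If $\tau$ is sufficiently small, then $H=\nabla^2f(x)\succ0$. The coordinates $(\tilde u,\tilde w)$ of the point $x-(H+\mu I)^{-1}\nabla f(x)$ and the ratio (2.2) satisfy*

$$\tilde u=u+\bar t+O(\tau^2),\qquad \tilde w=q(\bar t)-\nabla_z\beta(\bar t,w)+O(\tau^3+r^2),\qquad \rho=1+O(\tau+\tau^4/r^2).$$

*The threshold for $\tau$ and the implied constants depend only on $K$.*

**Proof.** Put $A:=I+D(u)=I+O(\tau)$ and $J:=q'(u)=O(\tau)$. Write a step as $d=(t,\zeta-Jt)$. It changes $z$ into $z+\zeta+q(t)$. Expanding (4.1), we find

$$g^Td=w^T\zeta+\beta(t,z),\qquad \tfrac12d^THd=\tfrac12\zeta^TA\zeta+z^TD(t)\zeta+w^Tq(t).$$

The second expression is at least $\frac14\|\zeta\|^2-O(r)\|\zeta\|\|t\|+r^2\|t\|^2/(K\tau)$. Hence $H\succ0$ for small $\tau$.

With $\xi:=z+\zeta$, the regularized model equals, up to a constant,

$$\tfrac12\xi^TA\xi+z^TD(t)\xi-\beta(t,z)+w^Tq(t)+\tfrac\mu2\bigl(\|t\|^2+\|\xi-z-Jt\|^2\bigr).$$

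Let $(t,\xi)$ be its minimizer. Stationarity in $\xi$ gives

$$(A+\mu I)\xi=-D(t)z+\mu(z+Jt). \tag{4.4}$$

Since $\mu=O(r)$ and $\mu J=O(r^2)$, we get $\xi=O(r\|t\|+r^2)$.

Let $S$ be the Hessian of (4.3). Then $\|S^{-1}\|=O(\tau/r^2)$, and so $\bar t=O(\tau)$. Stationarity in $t$, together with $z=w+O(r\tau)$, gives

$$S(t-\bar t)=O\bigl(r^2\tau+r\|\xi\|+r^2\|\xi-z-Jt\|\bigr)=O\bigl(r^2(\tau+\|t\|)\bigr).$$

Thus $t-\bar t=O(\tau^2+\tau\|t\|)$, which implies $t=\bar t+O(\tau^2)$.

Now (4.4) gives $\xi=-D(\bar t)w+O(r\tau^2+r^2)$. The formula for $\tilde w$ follows from $\tilde w=(I+D(u+t))(\xi+q(t))$ and $r\le\tau$. Finally,

$$-g^Td=w^T(z-\xi)-\beta(t,z)=\|w\|^2+O(r^2\tau).$$

Since $\tilde w=O(\tau^2)$, the estimate of $\rho$ follows from (4.2). □

**Remark 4.1.** Optimality in (4.3) gives $\beta(\bar t,w)=2w^Tq(\bar t)+\mu\|\bar t\|^2$. Hence

$$w^T\bigl(q(\bar t)-\nabla_z\beta(\bar t,w)\bigr)=-3w^Tq(\bar t)-2\mu\|\bar t\|^2\le0 .$$

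Thus the main part of the step overshoots the solution set in the direction of $w$. This tends to make the next form $\tilde w^Tq(\cdot)$ indefinite, which would activate the eigenvalue term. The constructions in Section 5 must keep this form positive definite, yet almost singular, at every step.

The second lemma turns an approximate recurrence into an exact one. It is a version of the classical Lyapunov–Perron argument used in shadowing theory; see [10].

**Lemma 4.2.** *Let $F$ be a map defined near $y^*\in\mathbb R^l$ and differentiable at $y^*$, with $F(y^*)=y^*$. Suppose that $\lambda\in(0,1]$ is not the modulus of an eigenvalue of $F'(y^*)$. For every sufficiently small $R>0$, there exists $\varepsilon>0$ with the following property.*

*Let $\mathcal K$ be the set of sequences $Y=(y_k,s_k)_{k\ge0}$ in $\mathbb R^l\times\mathbb R^m$ with $\|y_k-y^*\|\le R\lambda^k$ and $\|s_k\|\le4$, equipped with the product topology. Let $F_k:\mathcal K\to\mathbb R^l$ and $G_k:\mathcal K\to\mathbb R^m$ be continuous maps with*

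$$\|F_k(Y)-F(y_k)\|\le\varepsilon\lambda^k,\qquad \|G_k(Y)\|\le4 .$$

*Then some $Y\in\mathcal K$ satisfies $y_{k+1}=F_k(Y)$ and $s_k=G_k(Y)$ for all $k$.*

**Proof.** We may assume that $y^*=0$. Let $M:=F'(0)$. Let $P_-$ and $P_+$ be its spectral projections for the eigenvalues of modulus less than and greater than $\lambda$, respectively. The restriction $M_+$ of $M$ to the range of $P_+$ is invertible, and

$$C:=\sum_{i\ge0}\lambda^{-i-1}\|M^iP_-\|+\sum_{i\ge1}\lambda^{i-1}\|M_+^{-i}P_+\|<\infty .$$

Take $R$ so small that $\|F(y)-My\|\le\|y\|/(2C)$ on $B(0,R)$, and put $\varepsilon:=R/(2C)$. Then $N_k:=F_k(Y)-My_k$ satisfies $\|N_k\|\le R\lambda^k/C$. Define

$$y_k':=\sum_{0\le i<k}M^{k-1-i}P_-N_i-\sum_{i\ge k}M_+^{k-1-i}P_+N_i,\qquad s_k':=G_k(Y).$$

The series converge uniformly in $Y$, and $\|y_k'\|\le R\lambda^k$. We have thus defined a continuous map of the compact convex set $\mathcal K$ into itself. It has a fixed point by the Schauder–Tychonoff theorem. At a fixed point, $y_{k+1}=My_k+N_k=F_k(Y)$. □

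## 5 Lower bounds

We prove the lower bounds for a class of methods. A *$(\delta,\bar\nu)$-rule* for $f$ is a sequence of continuous functions $\mu_k$ on the set $\{x\mid\nabla^2f(x)\succ0\}$ such that

$$0\le\mu_k(x)\le\bar\nu\|\nabla f(x)\|^\delta .$$

An *orbit* of the rule is an infinite sequence with

$$H_k\succ0,\qquad x_{k+1}=x_k-(H_k+\mu_k(x_k)I)^{-1}g_k\qquad\forall k\ge0 .$$

We denote the ratio (2.2) of its $k$-th step by $\rho_k$. Newton's method, $\mu_k\equiv0$, is a rule for all $\delta$ and $\bar\nu$.

In both constructions, $u$ and $z$ consist of three blocks $u^j$ and $z^j$, with $j$ read modulo 3. The subscripts $a$, $b$ and $*$ are labels of components. At step $k$, the component $w_0^k$ dominates the gradient and causes a long move of $u_0^k$. This move creates the next dominant component $w_0^{k+1}$. The variables $u_a^j$ and $u_b^j$ compensate for the overshoot described in Remark 4.1.

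### 5.1 Linear case

Let $u^j=(u_0^j,u_a^j,u_b^j)$ and $z^j=(z_0^j,z_*^j)$. For $0<\theta<1$, let $f_\theta$ be the polynomial (4.1) in 15 variables given by

$$\begin{aligned}
q_0^j(u)&:=\|u^{j-1}\|^2+(u_a^{j+1})^2+(u_b^j)^2,\\
q_*^j(u)&:=u_0^{j-1}u_a^{j-1}-u_0^ju_b^j+(u_a^j)^2,\\
\beta(u,z)&:=\sum_j\Bigl[\bigl(\tfrac1{16}u_0^j+2\theta u_a^j\bigr)(z_0^j)^2+\tfrac{23}{32}\theta^2u_0^jz_0^jz_0^{j-1}\Bigr].
\end{aligned}\tag{5.1}$$

**Theorem 5.1.** *Let $\bar\nu>0$, and let $\theta$ be sufficiently small in terms of $\bar\nu$. For every $\delta\ge3/2$, every $(\delta,\bar\nu)$-rule for $f_\theta$ has orbits $x_k\to0$, contained in arbitrarily small neighborhoods of the origin, such that*

$$\tfrac12\theta^4\le\frac{\|g_{k+1}\|}{\|g_k\|}\le2\theta^4,\qquad |\rho_k-1|\le\theta\qquad\forall k\ge0 .$$

**Proof.** Implied constants in this proof depend only on $\bar\nu$.

*Scaling.* For $r>0$, put $\tau:=\theta^2r^{1/2}$ and $h:=\theta^{-2}r^{1/2}$. Then $r=\tau h$ and $\tau=\theta^4h$. We consider only values of $r$ with $h\le\theta^6$. At step $k$, we write

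$$\begin{aligned}
w_0^k&=r, & w_0^{k+1}&=rh\,\chi, & w_0^{k-1}&=\theta^{-2}rh\,\psi,\\
w_*^k&=rh^{1/2}\omega, & w_*^{k+1}&=\theta rh\,\kappa, & w_*^{k-1}&=\theta^{-1}rh^{1/2}\phi .
\end{aligned}\tag{5.2}$$

A further variable $\sigma$ will record the ratio $r_k/(\theta^4r_{k-1})$. Put

$$y:=(\sigma,\chi,\omega,\kappa,\psi,\phi),\qquad y^*:=\bigl(1,\tfrac9{32},1,0,\tfrac18,-\tfrac12\bigr).$$

We examine one step with $\|u\|\le4\tau$ and with $y$ in a small ball around $y^*$ that does not depend on $\theta$. By cyclic symmetry, we may label the blocks so that $k\equiv0$. From (4.2) we get

$$\|g\|=r(1+O(\theta)),\qquad \mu=O(r^{3/2})=O(\theta^2rh).$$

*Positive definiteness.* We have $w^Tq(t)=\sum_jP^j(t^j)$, where, for a single block $t=(t_0,t_a,t_b)$,

$$P^j(t)=w_0^{j+1}\|t\|^2+w_*^{j+1}t_0t_a+(w_0^{j-1}+w_*^j)t_a^2+w_0^jt_b^2-w_*^jt_0t_b .$$

Complete the square in $t_b$ for $j=0$, and in $t_a$ for $j=1$. This gives

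$$\begin{aligned}
P^0(t)&\ge rh\bigl(\chi-\omega^2/4-O(\theta)\bigr)\|t\|^2,\\
P^1(t)&\ge\theta^{-2}rh\bigl(\psi-\phi^2/4-O(\theta)\bigr)\|t\|^2,\\
P^{-1}(t)&\ge r\bigl(1-O(\theta)\bigr)\|t\|^2 .
\end{aligned}$$

At $y^*$, we have $\chi-\omega^2/4=1/32$ and $\psi-\phi^2/4=1/16$. Since $rh=r^2/\tau$, Lemma 4.1 applies with a constant $K$ independent of $\theta$.

*The step.* Problem (4.3) splits into three blocks. Its linear coefficients are $O(r^2)$ in block $-1$ and $O(r^2h)$ in block $1$. Therefore $\bar t^{\pm1}=O(r)$. In block $0$, write

$$\bar t^0=\tau\,(T_0,\ \theta h^{1/2}T_a,\ h^{1/2}T_b).$$

Divide the three stationarity equations by $r^2$, $\theta r^2$ and $r\tau h^{1/2}$, respectively. Up to $O(\theta)$ in the coefficients and the right-hand sides, they become

$$2\chi T_0-\omega T_b=\tfrac1{16},\qquad 2\omega T_a+\kappa T_0=2,\qquad 2T_b-\omega T_0=0 .$$

This system is nonsingular near $y^*$. From now on, $T$ denotes its exact solution

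$$T_0=\frac1{32\chi-8\omega^2},\qquad T_a=\frac{2-\kappa T_0}{2\omega},\qquad T_b=\frac{\omega T_0}2 .$$

It differs from the scaled $\bar t^0$ by $O(\theta)$, and it equals $(1,1,\frac12)$ at $y^*$.

*The new point.* The blocks $\bar t^{\pm1}$ contribute $O(r^2)$ to $\tilde w$, and $\tau^3+r^2=O(\theta^4\tau^2h)$. Lemma 4.1 and (5.1) thus give

$$\begin{aligned}
\tilde w_0^1&=\tau^2\bigl(T_0^2+O(\theta)\bigr), & \tilde w_*^1&=\theta\tau^2h^{1/2}\bigl(T_0T_a+O(\theta)\bigr),\\
\tilde w_0^{-1}&=\theta^2\tau^2h\bigl(T_a^2-\tfrac{23}{32}T_0+O(\theta)\bigr), & \tilde w_*^{-1}&=O(\theta^4\tau^2h),\\
\tilde w_0^0&=\tau^2h\bigl(T_b^2-\tfrac18T_0+O(\theta)\bigr), & \tilde w_*^0&=\tau^2h^{1/2}\bigl(-T_0T_b+O(\theta)\bigr).
\end{aligned}$$

Express $\tilde w$ in the form (5.2) for step $k+1$. Here $\tilde r:=\tilde w_0^1$, so that $\tilde h=\theta^2h(T_0+O(\theta))$, and we put $\tilde\sigma:=\tilde r/(\theta^4r)$. We obtain $\tilde y=F(y)+O(\theta)$, where

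$$F(y):=\left(T_0^2,\ \frac{T_a^2-\frac{23}{32}T_0}{T_0^3},\ \frac{T_a}{T_0^{3/2}},\ 0,\ \frac{T_b^2-\frac18T_0}{T_0^3},\ -\frac{T_b}{T_0^{3/2}}\right).$$

The map $F$ does not depend on $\theta$, and $F(y^*)=y^*$. It depends only on $(\chi,\omega,\kappa)$, and its $\kappa$-component is zero. The nonzero eigenvalues of $F'(y^*)$ are therefore those of its $(\chi,\omega)$-block

$$\begin{pmatrix}50&-27\\48&-25\end{pmatrix},$$

namely $2$ and $23$.

*An exact orbit.* Take $\lambda=1$ in Lemma 4.2, and fix a small $R\le1/4$ and the corresponding $\varepsilon$. Then take $\theta$ small. Finally, take any sufficiently small $r_{-1}>0$.

For $Y\in\mathcal K$, define $r_k:=\theta^4\sigma_kr_{k-1}$. Let $x_k$ be the point with $u_k:=\tau_ks_k$ and with $w_k$ given by (5.2). Take one step from $x_k$ with $\mu=\mu_k(x_k)$. Let $F_k(Y)$ be the resulting $\tilde y$, let $\Delta_k$ be the resulting change in $u$, and put

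$$G_k(Y):=\frac{\tau_{k+1}s_{k+1}-\Delta_k}{\tau_k}. \tag{5.3}$$

These maps are continuous. We have $\|F_k(Y)-F(y_k)\|=O(\theta)\le\varepsilon$. Also $\|G_k(Y)\|\le4$, because $\|\Delta_k\|\le2\tau_k$ and $\tau_{k+1}\le\tau_k/2$.

For the sequence given by Lemma 4.2, the step from $x_k$ ends at the point with coordinates $(u_{k+1},w_{k+1})$. Thus $\{x_k\}$ is an orbit, and $\|x_k\|=O(\tau_k)$. The stated bounds follow from $\|g_k\|=r_k(1+O(\theta))$, $|\sigma_k-1|\le1/4$ and $\rho_k=1+O(\theta^8)$. □

### 5.2 Superlinear case

To obtain an order $p>1$, we must replace the constant $\theta$ by quantities that shrink like prescribed powers of $r$. We store these powers in additional variables, which the iteration updates by multiplication.

A nonnegative square matrix is *primitive* if some power of it has only positive entries. We call the spectral radius of a primitive integer matrix a *Perron number*. By a theorem of Lind [8], this agrees with the usual algebraic definition.

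Perron numbers are dense in $(1,2)$. Indeed, for large $N$, any given subinterval contains a number $p$ for which $A:=p^N(p-1)$ is a positive integer. The companion matrix of $x^{N+1}-x^N-A$ is primitive, and its spectral radius is $p$.

**Lemma 5.1.** *Let $p\in(1,2)$ be a Perron number, and let $\alpha>0$. There exists a finite set $E\subset[0,\frac12]$ containing*

$$0,\qquad e_1:=\frac{p-1}2,\qquad e_2:=\frac{2-p}2$$

*such that every $e\in E$ satisfies $pe=e'+e''$ for some $e',e''\in E$ with $|e'-e''|\le\alpha$.*

**Proof.** We may assume that $\alpha\le1-p/2$. Let $C$ be a primitive integer matrix with spectral radius $p$. Let $\iota$ be the first coordinate vector, and let $\ell$ be the positive left eigenvector with $\ell^T\iota=1$. By the Perron–Frobenius theorem [5, Chapter 8], $p^{-N}C^N$ converges to $\pi\ell^T$ for some positive vector $\pi$.

The inner products of $\ell$ with $(C-I)\iota$ and $(2I-C)\iota$ are $p-1>0$ and $2-p>0$. Hence $C^N(C-I)\iota$ and $C^N(2I-C)\iota$ are nonnegative integer vectors for large $N$.

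Let $\Gamma$ be the set of nonnegative integer combinations of the numbers $\frac12p^{-N}\ell_i$. For large $N$, these generators are at most $\alpha$, and $\Gamma$ contains $e_1$ and $e_2$. Moreover, $p\Gamma\subset\Gamma$, since $p\ell^T=\ell^TC$.

The set $E:=\Gamma\cap[0,\frac12]$ is finite. Given $e\in E$, write $pe$ as a sum of generators. Add them one at a time to the smaller of two partial sums. The final sums differ by at most $\alpha$, so each is at most $(p/2+\alpha)/2\le\frac12$. □

Fix a Perron number $p\in(1,2)$, and define $\alpha>0$ by

$$1+3\alpha=\min\Bigl(\frac1{2-p},\ \frac2p\Bigr). \tag{5.4}$$

Take $E$ from Lemma 5.1, and fix $e'$ and $e''$ for each $e\in E_+:=E\setminus\{0\}$. The blocks are now

$$u^j=\bigl((u_e^j)_{e\in E},u_a^j,u_b^j\bigr),\qquad z^j=\bigl((z_e^j)_{e\in E},z_*^j\bigr).$$

Let $f^{(p)}$ be the polynomial (4.1) given by

$$\begin{aligned}
q_0^j(u)&:=\|u^{j-1}\|^2+(u_a^{j+1})^2+(u_b^j)^2,\\
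q_*^j(u)&:=u_0^{j-1}u_a^{j-1}-u_0^ju_b^j,\\
q_e^j(u)&:=u_{e'}^{j-1}u_{e''}^{j-1}+\mathbf 1_{\{e=e_2\}}(u_a^j)^2\qquad(e\in E_+),\\
\beta(u,z)&:=\sum_j\Bigl[\bigl(\tfrac1{16}u_0^j+2u_a^j\bigr)(z_0^j)^2+\tfrac9{16}z_0^j\sum_{e\in E_+}u_e^jz_e^j+\tfrac{23}{32}u_{e_1}^jz_{e_1}^jz_0^{j-1}\Bigr].
\end{aligned}\tag{5.5}$$

**Theorem 5.2.** *Let $p\in(1,2)$ be a Perron number with $p>4-2\delta$, and let $\bar\nu>0$. Every $(\delta,\bar\nu)$-rule for $f^{(p)}$ has orbits $x_k\to0$ such that*

$$\lim_{k\to\infty}\frac{\|g_{k+1}\|}{\|g_k\|^p}=1 .$$

*They can be chosen so that $\sup_k\|x_k\|$ and $\sup_k|\rho_k-1|$ are arbitrarily small.*

**Proof.** We follow the stages of the preceding proof. Below, $\gamma$ is a sufficiently small positive exponent. It and the implied constants depend only on $p$, $E$, $\delta$ and $\bar\nu$.

*Scaling.* For a small $r_0>0$, put $r_k:=r_0^{p^k}$. At step $k$, let $r:=r_k$, $\tau:=r^{p/2}$ and $h:=r^{1-p/2}$. Then $r=\tau h$, and the next values of $r$ and $h$ are $\tilde r=\tau^2$ and $\tilde h=h^p$. We label the blocks so that $k\equiv0$, and write

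$$\begin{aligned}
w_e^0&=rh^e\sigma_e\quad(e\in E), & w_*^0&=rh^{1/2}\omega,\\
w_0^1&=rh\,\chi, & w_i^1&=rh^{1+2\alpha}\kappa_i\quad(i\in E_+\cup\{*\}),\\
w_e^{-1}&=rh^{1/p}\psi_e\quad(e\in E), & w_*^{-1}&=rh^{1/(2p)}\phi .
\end{aligned}\tag{5.6}$$

Let $y$ collect the scaled variables. The reference point $y^*$ is given by

$$\sigma_e=1,\quad \omega=1,\quad \chi=\tfrac9{32},\quad \kappa_i=0,\quad \psi_0=\tfrac18,\quad \psi_e=0\ \ (e\in E_+),\quad \phi=-\tfrac12 .$$

Suppose that $\|u\|\le4\tau$ and that $y$ lies in a small fixed ball around $y^*$. Then $\|g\|=r(\sigma_0+O(r^\gamma))$. Since $\delta>2-p/2$, we also have $\mu/(rh)=O(r^\gamma)$.

*Positive definiteness.* Now $w^Tq(t)=\sum_jP^j(t^j)$ with

$$P^j(t)=w_0^{j+1}\|t\|^2+\sum_{e\in E_+}w_e^{j+1}t_{e'}t_{e''}+w_*^{j+1}t_0t_a+(w_0^{j-1}+w_{e_2}^j)t_a^2+w_0^jt_b^2-w_*^jt_0t_b .$$

Completing the same squares as before, we get

$$\begin{aligned}
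P^0(t)&\ge rh\Bigl(\chi-\frac{\omega^2}{4\sigma_0}-O(r^\gamma)\Bigr)\|t\|^2,\\
P^1(t)&\ge rh^{1/p}\Bigl(\psi_0-\frac{\phi^2}{4\sigma_0}-\sum_{e\in E_+}|\psi_e|-O(r^\gamma)\Bigr)\|t\|^2,\\
P^{-1}(t)&\ge r\bigl(\sigma_0-O(r^\gamma)\bigr)\|t\|^2 .
\end{aligned}$$

At $y^*$, the main terms in the parentheses are $1/32$, $1/16$ and $1$. Hence Lemma 4.1 applies.

*The step.* The linear coefficients of (4.3) are again $O(r^2)$ in block $-1$ and $O(r^2h)$ in block $1$. Thus $\bar t^{\pm1}=O(r)$. In block $0$, write

$$\bar t_e^0=\tau h^eT_e\quad(e\in E),\qquad \bar t_a^0=\tau h^{p/2}T_a,\qquad \bar t_b^0=\tau h^{1/2}T_b .$$

Divide the stationarity equations for $t_e$, $t_a$ and $t_b$ by $r^2h^e$, $r^2$ and $r\tau h^{1/2}$, respectively. The following contributions are then small.

- The sum over $E_+$ in $P^0$ couples only indices that differ by at most $\alpha$. It gives coefficients $O(h^{2\alpha-\alpha})$.
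- The term $w_*^1t_0t_a$ gives coefficients $O(h^{2\alpha})$.
- In the equation for $t_a$, the terms with $w_0^1$ and $w_0^{-1}$ give $O(h^{1/p+p/2-1})$. This exponent is at least $\sqrt2-1$.
- In the equation for $t_b$, the term with $w_0^1$ gives $O(h)$.
- The last term of $\beta$ changes one right-hand side by $O(h^{1/p})$.
- The shift $\mu$ changes the diagonal by $O(\mu/(rh))$.

Up to $O(r^\gamma)$ in the coefficients and the right-hand sides, the equations are therefore

$$2\chi T_0-\omega T_b=\tfrac1{16}\sigma_0^2,\qquad 2\sigma_0T_b=\omega T_0,\qquad \sigma_{e_2}T_a=\sigma_0^2,\qquad 2\chi T_e=\tfrac9{16}\sigma_0\sigma_e\quad(e\in E_+).$$

This system is nonsingular near $y^*$. Let $T=T(y)$ now denote its exact solution, which differs from the scaled $\bar t^0$ by $O(r^\gamma)$. At $y^*$, we have $T_b=\frac12$, and all other components equal $1$.

*The new point.* The blocks $\bar t^{\pm1}$ contribute $O(r^2)$ to $\tilde w$. By (5.4),

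$$\tau^3+r^2=\tilde r\bigl(\tilde h^{1/(2-p)}+\tilde h^{2/p}\bigr)=O\bigl(\tilde r\tilde h^{1+3\alpha}\bigr).$$

This is at most $O(\tilde h^\alpha)$ times every scale in (5.6) for step $k+1$. At that step, the blocks $1$, $-1$ and $0$ take over the roles of the blocks $0$, $1$ and $-1$, respectively. Insert $\bar t^0$ into (5.5), and note that $\tau rh^{2e_1}=\tilde r\tilde h$. Lemma 4.1 gives $\tilde y=F(y)+O(r^\gamma)$, where $F$ has the components

$$\begin{aligned}
&\tilde\sigma_0=T_0^2, && \tilde\sigma_e=T_{e'}T_{e''}\quad(e\in E_+), && \tilde\omega=T_0T_a,\\
&\tilde\chi=T_a^2-\tfrac{23}{32}T_{e_1}\sigma_{e_1}, && \tilde\kappa_i=0,\\
&\tilde\psi_0=T_b^2-\tfrac18T_0\sigma_0, && \tilde\psi_e=0\quad(e\in E_+), && \tilde\phi=-T_0T_b .
\end{aligned}$$

The terms omitted from $\tilde\sigma_0$, $\tilde\psi_0$ and $\tilde\psi_e$ carry a factor $h^{p/2}$, $h^{p-1}$, $h$, or $h^e$ with $e\in E_+$. The map $F$ is smooth near $y^*$, and $F(y^*)=y^*$.

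*An exact orbit.* Choose $\lambda\in(0,1)$ different from the moduli of the eigenvalues of $F'(y^*)$. Fix a small $R$ and the corresponding $\varepsilon$ in Lemma 4.2. For $Y\in\mathcal K$, define $x_k$ by $u_k:=\tau_ks_k$ and (5.6). Let $F_k(Y)$ be the value of $\tilde y$ after one step of the rule, and define $G_k$ by (5.3).

We have $\sup_kr_k^\gamma\lambda^{-k}\to0$ as $r_0\to0$. For small $r_0$, we also have $\|\Delta_k\|\le2\tau_k$ and $\tau_{k+1}\le\tau_k/2$. Hence Lemma 4.2 applies, and it yields an orbit with $y_k\to y^*$. Along this orbit,

$$\frac{\|g_k\|}{r_k}\to1,\qquad \|x_k\|=O(\tau_k),\qquad \rho_k=1+O(\tau_k+r_k^{2p-2}).$$

Since $r_{k+1}=r_k^p$ and $r_0$ is arbitrarily small, the theorem follows. □

### 5.3 Consequences for the adaptive method

We now show that Theorems 3.1 and 3.2 are sharp.

**Theorem 5.3.** *Fix parameters and update rules of ARNM that satisfy Assumptions 2 and 3. In each of the following cases, there exists a polynomial of degree at most five that satisfies Assumption 1 with $x^*=0$, and there exist starting points arbitrarily close to $x^*$ with the stated behavior.*

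*(a) If $0<\delta<3/2$ and $p'>p(\delta)$, then $x_k\to x^*$ and the R-order of $\mathrm{dist}(x_k,X^*)$ is less than $p'$.*

*(b) If $\delta\ge3/2$, then $x_k\to x^*$ and $\mathrm{dist}(x_{k+1},X^*)\asymp\mathrm{dist}(x_k,X^*)>0$. Here $n=15$ suffices.*

*(c) If $\delta\ge2$, then $\|x_1-x^*\|$ is bounded below by a positive constant independent of the starting point. Here $n=2$ suffices.*

**Proof.** First let $\delta\le1$, and take $f(x)=x^2/2$ on $\mathbb R$. By Theorem 3.2, $\nu_k\in[\nu_{\min},\nu_0]$ and no trial is rejected. Then $x_{k+1}=\mu x_k/(1+\mu)$ with $\mu=\nu_k|x_k|^\delta$. The R-order is thus $1+\delta$, which proves (a) in this case.

Next let $\delta>1$. By Assumption 3, there is a single sequence $\{\nu_k\}\subset[\nu_{\min},\nu_0]$ that ARNM uses as long as all iterations are very successful. The functions $\mu_k(x):=\nu_k\|\nabla f(x)\|^\delta$ form a $(\delta,\nu_0)$-rule. On an orbit, $\Lambda=0$. By induction, every orbit with $\inf_k\rho_k\ge\eta_2$ is therefore the sequence that ARNM generates from $x_0$.

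For (a), apply Theorem 5.2 with a Perron number $p$ such that $4-2\delta<p<\min(p',2)$. By Lemma 3.1, $\mathrm{dist}(x_k,X^*)\asymp\|g_k\|$, so the R-order is $p$. For (b), apply Theorem 5.1 with $\theta\le1-\eta_2$.

For (c), take $f(u,v)=\frac12(1+\theta u+u^2)v^2$ with a small $\theta>0$. Assumption 1 holds with $X^*=\{v=0\}$. At $x_0=(0,v)$ with $v\ne0$,

$$g_0=\begin{pmatrix}\theta v^2/2\\ v\end{pmatrix},\qquad H_0=\begin{pmatrix}v^2&\theta v\\ \theta v&1\end{pmatrix}\succ0 .$$

As $v\to0$, the first trial has $\mu/v^2\to\hat\nu$, where $\hat\nu=\nu_0$ if $\delta=2$ and $\hat\nu=0$ otherwise. Solving for $d=(d_1,d_2)$, we find

$$d_1\to t:=\frac{\theta}{2(1+\hat\nu-\theta^2)},\qquad \frac{d_2}v\to-1-\theta t,\qquad \rho\to\frac{1-(1+\theta t+t^2)\theta^2t^2}{1+\theta t/2}.$$

For small $\theta$, the last limit exceeds $\eta_2$. The trial is then accepted, and $x_1\to(t,0)\neq0$. □

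**Remark 5.1.** Theorems 5.1 and 5.2 include Newton's method. They also apply to the trust-region Newton method with exact subproblem solutions, provided that it accepts a step and does not reduce the radius whenever the ratio exceeds some threshold less than one. Indeed, the Hessians on the orbits are positive definite, and the Newton steps can be made shorter than the initial radius. The same holds for Newton's method with Armijo backtracking from the unit step, if the Armijo constant is less than $1/2$. On $f_\theta$, these methods can thus converge only linearly, whereas ARNM with $\delta=1$ converges quadratically from every sufficiently close starting point.

## 6 Concluding remarks

Under Assumptions 1–3, the worst-case order of the regularized Newton method without line search is $\min(1+\delta,4-2\delta)$ for $0<\delta<3/2$, and superlinear convergence cannot be guaranteed for $\delta\ge3/2$. In particular, $\delta=1$ is the only exponent that guarantees quadratic convergence under the local error bound. Restricting the objective to polynomials of degree at most five, or measuring the R-order instead of the Q-order, does not change these conclusions.

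The slow sequences are obtained from a fixed point argument, and we do not claim that they occur for typical starting points. The number of variables in Theorem 5.2 depends on $p$. Theorem 3.3 shows that the worst-case order for smooth functions does depend on the dimension, and we have not determined it for each fixed dimension.

## References

[1] R. Behling and A. Iusem, *The effect of calmness on the solution set of systems of nonlinear equations*, Mathematical Programming, 137 (2013), pp. 155–165.

[2] N. Doikov and Yu. Nesterov, *Gradient regularization of Newton method with Bregman distances*, Mathematical Programming, 204 (2024), pp. 1–25.

[3] J. Fan and Y. Yuan, *On the quadratic convergence of the Levenberg–Marquardt method without nonsingularity assumption*, Computing, 74 (2005), pp. 23–39.

[4] A. Fischer, A. F. Izmailov, and M. V. Solodov, *The Levenberg–Marquardt method: an overview of modern convergence theories and more*, Computational Optimization and Applications, 89 (2024), pp. 33–67.

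[5] R. A. Horn and C. R. Johnson, *Matrix Analysis*, Cambridge University Press, 1985.

[6] C.-p. Lee and S. J. Wright, *Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions*, arXiv:2602.10470, 2026.

[7] D. H. Li, M. Fukushima, L. Qi, and N. Yamashita, *Regularized Newton methods for convex minimization problems with singular solutions*, Computational Optimization and Applications, 28 (2004), pp. 131–147.

[8] D. A. Lind, *The entropies of topological Markov shifts and a related class of algebraic integers*, Ergodic Theory and Dynamical Systems, 4 (1984), pp. 283–300.

[9] K. Mishchenko, *Regularized Newton method with global $O(1/k^2)$ convergence*, SIAM Journal on Optimization, 33 (2023), pp. 1440–1462.

[10] K. Palmer, *Shadowing in Dynamical Systems: Theory and Applications*, Kluwer Academic Publishers, 2000.

[11] Q. Rebjock and N. Boumal, *Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions*, arXiv:2303.00096, 2023.

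[12] K. Ueda and N. Yamashita, *Convergence properties of the regularized Newton method for the unconstrained nonconvex optimization*, Applied Mathematics and Optimization, 62 (2010), pp. 27–46.

[13] K. Ueda and N. Yamashita, *A regularized Newton method without line search for unconstrained optimization*, Technical Report 2009-007, Department of Applied Mathematics and Physics, Kyoto University, 2009.

[14] Y. Wu, S. Pan, and X. Yang, *A regularized Newton method for $\ell_q$-norm composite optimization problems*, arXiv:2203.02957, 2022.

[15] N. Yamashita and M. Fukushima, *On the rate of convergence of the Levenberg–Marquardt method*, Computing Supplementa, 15 (2001), pp. 239–249.

[16] M.-C. Yue, Z. Zhou, and A. M.-C. So, *On the quadratic convergence of the cubic regularization method under a local error bound condition*, SIAM Journal on Optimization, 29 (2019), pp. 904–932.

[17] Y. Zhou, J. Xu, B. Li, C. Bao, C. Ding, and J. Zhu, *A regularized Newton method for nonconvex optimization with global and local complexity guarantees*, arXiv:2502.04799, 2025.
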